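# On the outer functions for which noncriticality characterizes error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the outer function of a composite optimization problem has a polyhedral subdifferential mapping, then noncriticality of a Lagrange multiplier is equivalent to a primal and to a primal-dual error bound, however the smooth data is chosen. We ask which outer functions have this property. For both bounds, we give necessary and sufficient conditions among the prox-regular, subdifferentially continuous, twice epi-differentiable functions, which include all closed convex semialgebraic ones. The central condition is an asymptotic Euler identity for subgradients, a second-order counterpart of semismoothness, and problems in one variable suffice to test it. All fully amenable functions qualify for both bounds, and all separable convex functions qualify for the primal one. For constraints given by an arbitrary closed cone, without convexity or tameness, the equivalence holds for all smooth data if and only if the cone is a finite union of convex polyhedra.

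**MSC (2020)** 49J52 · 49J53 · 90C30 · 90C31

## 1 Introduction

The local analysis of Newton-type and multiplier methods for problems with nonunique Lagrange multipliers rests on error bounds. These estimate the distance of a perturbed stationary point to the reference point, and of its multiplier to the reference multiplier set, by the size of the perturbation. In nonlinear programming, they hold precisely when the reference multiplier is noncritical, see [6]. This is useful because noncriticality is a condition on derivatives at a single point and no constraint qualification has to be checked.

We consider the composite problem
$$
\min_x\quad f_0(x)+g(F(x))\quad\text{s.t.}\quad x\in\mathbb R^n, \tag{CP}
$$
where $f_0\colon\mathbb R^n\to\mathbb R$ and $F\colon\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and $g\colon\mathbb R^m\to\overline{\mathbb R}$ is proper and lower semicontinuous. The equivalence has been extended to convex piecewise linear and piecewise linear-quadratic $g$ in [3, 12, 19]. Benko and Mehlitz [1] recently identified what separates noncriticality from the error bounds in general. The primal bound additionally needs a weak inner calmness property of the multiplier mapping, and the primal-dual bound needs its calmness as well. They prove that both properties are automatic if $\partial g$ has a polyhedral graph, and they suggest looking for further classes of functions where the two can be secured.

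For nonpolyhedral conic programs, noncriticality need not suffice, see [8], and the positive results impose conditions which couple $g$ with the smooth data. Examples are the relative interior condition in [8], the calmness and closedness conditions in [1, 13], calmness together with second-order sufficiency in [5], and the joint error bound in [20]. We are not aware of any work on the converse problem:

*For which functions $g$ is noncriticality equivalent to the error bounds for every choice of $f_0$ and $F$?*

We call such functions faithful. The first part of the paper characterizes them under prox-regularity, subdifferential continuity, and twice epi-differentiability at the reference pair $(\bar z,\bar y)\in\operatorname{gph}\partial g$. The main ingredient is the requirement
$$
\frac{\langle y-\bar y,q\rangle}{t}\to \mathrm d^2g(\bar z,\bar y)(q)
\quad\text{as}\quad t\downarrow0,\ q'\to q,\ y\to\bar y,\ y\in\partial g(\bar z+tq'),
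$$
which we name Euler regularity. By Theorem 3.10, $g$ is faithful for the primal bound if and only if it is Euler regular and its second subderivative has a polyhedral domain from whose faces subgradients can be extended. By Theorem 3.11, the primal-dual bound requires exactly one more condition, namely finiteness of the second subderivative on the critical cone. Euler regularity cannot be replaced by a condition on $\partial g(\bar z)$ and $\mathrm d^2g(\bar z,\bar y)$, even if $\partial g$ is calm, see Example 3.12.

The second part treats particular classes. The result for convex piecewise linear-quadratic functions from [19] extends to all fully amenable functions, and its primal half holds for all separable convex functions. A nondegenerate $C^2$-decomposable function is faithful exactly where $\partial g(\bar z)$ is locally polyhedral. Finally, we drop prox-regularity and show that the indicator function of a closed cone is faithful only if the cone is a finite union of convex polyhedra. Among conic constraints, the disjunctive ones covered in [1] are therefore the only ones for which the equivalence is unconditional. This can be read as a nonconvex relative of the characterizations of convex polyhedra by Mirkil [11] and Klee [7].

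Section 2 fixes the notation and introduces the new notions. Section 3 contains the characterizations and a discussion of their conditions. Particular outer functions are studied in Section 4, and Section 5 gives some final remarks.

## 2 Notation and preliminaries

Our terminology follows [14, 17].

### 2.1 Fundamental notation

We write $\mathbb B$ for the closed unit ball, $\Omega^\circ$ for the polar cone of a set $\Omega$, and $\Omega^\perp$ for the orthogonal complement of its span. The symbols $T_\Omega$, $N_\Omega$, $\partial$, and $D$ denote the tangent cone, the limiting normal cone, the limiting subdifferential, and the graphical derivative. A set is *polyhedral* if it is a finite union of convex polyhedra. It is *locally polyhedral* at a point if it agrees with a convex polyhedron near that point. We set $(g_1\oplus g_2)(z_1,z_2):=g_1(z_1)+g_2(z_2)$ and identify vectors with matrices having one column.

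Throughout, $g$ is proper and lower semicontinuous (lsc), and $\operatorname{gph}\partial g$ is closed locally around a fixed pair $(\bar z,\bar y)\in\operatorname{gph}\partial g$. We abbreviate
$$
C:=\partial g(\bar z),\qquad
\phi(q):=\tfrac12\mathrm d^2g(\bar z,\bar y)(q)=\liminf_{t\downarrow0,\ q'\to q}\frac{g(\bar z+tq')-g(\bar z)-t\langle\bar y,q'\rangle}{t^2},\qquad
K:=\operatorname{dom}\phi .
$$
If these quotients epi-converge as $t\downarrow0$, then $g$ is twice epi-differentiable at $\bar z$ for $\bar y$. Suppose that $g$ is prox-regular and subdifferentially continuous there. By [17, Theorem 13.40], twice epi-differentiability is then equivalent to proto-differentiability of $\partial g$ at $(\bar z,\bar y)$, and it gives
$$
D(\partial g)(\bar z,\bar y)=\partial\phi. \tag{2.1}
$$
All of these properties hold for convex semialgebraic $g$, since semialgebraic mappings are proto-differentiable.

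### 2.2 Error bounds and noncriticality

An *instance* consists of a dimension $n$, functions $f_0$ and $F$ as in (CP), and a point $\bar x$ with $F(\bar x)=\bar z$ and $\nabla_x\mathcal L(\bar x,\bar y)=0$, where $\mathcal L(x,y):=f_0(x)+\langle y,F(x)\rangle$. We always write
$$
A:=F'(\bar x),\qquad H:=\nabla^2_{xx}\mathcal L(\bar x,\bar y).
$$
Every pair $(A,H)$ with symmetric $H$ occurs, as is seen from
$$
\bar x=0,\qquad f_0(x)=\tfrac12\langle Hx,x\rangle-\langle\bar y,Ax\rangle,\qquad F(x)=\bar z+Ax. \tag{2.2}
$$
The multiplier mapping of an instance is
$$
Y(v,u,x):=\{y\mid\nabla_x\mathcal L(x,y)=v,\ y\in\partial g(F(x)+u)\},
$$
and $\overline Y:=Y(0,0,\bar x)$. The *primal* and the *primal-dual error bound* require a constant $\kappa$ such that, respectively,
$$
\|x-\bar x\|\le\kappa\|(v,u)\| \tag{P}
$$
and
$$
\|x-\bar x\|+\operatorname{dist}(y,\overline Y)\le\kappa\|(v,u)\| \tag{PD}
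$$
hold for all $(v,u,x,y)\in\operatorname{gph}Y$ near $(0,0,\bar x,\bar y)$. Setting
$$
\Gamma_A(d):=A^\top D(\partial g)(\bar z,\bar y)(Ad),
$$
the multiplier $\bar y$ is *noncritical* if $-Hd\in\Gamma_A(d)$ implies $d=0$.

By (WIC) we denote the weak inner calmness of $Y$ in the fuzzy sense at $((0,0,\bar x),\bar y)$ in all directions $(0,0,d)$ with $d\ne0$, as introduced in [1]. The first item below may serve as its definition. The proposition collects results from [1, Sections 2.2, 3.2, 4.1, and 4.2], which involve $\operatorname{gph}\partial g$ only near $(\bar z,\bar y)$. Calmness always refers to the reference point.

**Proposition 2.1.** *The following statements hold in every instance.*

(a) *Condition* (WIC) *holds if and only if $-Hd\in\Gamma_A(d)$ for each $d\neq0$ which admits sequences satisfying*
$$
t_k\downarrow0,\quad d_k\to d,\quad y_k\to\bar y,\quad (v_k,u_k)/t_k\to0,\quad y_k\in Y(v_k,u_k,\bar x+t_kd_k). \tag{2.3}
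$$

(b) *The bound* (P) *holds if and only if $\bar y$ is noncritical and* (WIC) *holds. The bound* (PD) *holds if and only if* (P) *holds and $Y$ is calm.*

(c) *The mapping $Y$ is calm if and only if $Y(\cdot,\cdot,\bar x)$ is calm.*

(d) *If $\operatorname{gph}\partial g$ is polyhedral, then* (WIC) *holds and $Y$ is calm. This covers convex piecewise linear-quadratic functions and indicator functions of polyhedral sets.*

### 2.3 Faithfulness and Euler regularity

In a model, $g$ is usually accompanied by some smooth equality and inequality constraints. By a *constrained instance*, we mean an instance for the outer function $g\oplus\delta_P$ at a pair $((\bar z,\bar s),(\bar y,\bar\lambda))$, where $P\subset\mathbb R^l$ is a product of closed intervals and $\bar\lambda\in N_P(\bar s)$. The case $l=0$ is included.

**Definition 2.2.** The function $g$ is *primally faithful* (*primal-dual faithful*) at $(\bar z,\bar y)$ if noncriticality of the reference multiplier implies (P) (implies (PD)) in every constrained instance.

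By Proposition 2.1(b), these implications are then equivalences. The next two notions concern $g$ alone.

**Definition 2.3.** A *probing sequence in direction* $q\in\mathbb R^m$ is a sequence $(t_k,q_k,y_k)$ with $t_k\downarrow0$, $q_k\to q$, $y_k\to\bar y$, and $y_k\in\partial g(\bar z+t_kq_k)$. We call $g$ *Euler regular* at $(\bar z,\bar y)$ if, for every $q$ and every probing sequence in direction $q$,
$$
\frac{\langle y_k-\bar y,q\rangle}{t_k}\to2\phi(q)\quad\text{in }\overline{\mathbb R}. \tag{2.4}
$$

Since $\phi$ is positively homogeneous of degree two, Euler's identity $\langle\eta,q\rangle=2\phi(q)$ holds for $\eta\in\partial\phi(q)$. Under (2.1), condition (2.4) is therefore automatic as long as $(y_k-\bar y)/t_k$ is bounded, and its content lies in the unbounded case. The definition is modeled on Mifflin's semismoothness [10], which asks that $\langle y_k,q\rangle$ converge to the directional derivative.

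**Definition 2.4.** We say that $\phi$ has the *face property* if $K$ is a convex polyhedral cone and each of its finitely many faces $G$ satisfies
$$
\partial(\phi+\delta_G)(q)=\partial\phi(q)+G^\perp\quad\text{for all }q\in G.
$$

A simple sufficient condition is given in Lemma 3.9.

## 3 Faithful outer functions

We first express faithfulness without reference to $f_0$ and $F$. The resulting condition is then split into two chain rules, which correspond to Euler regularity and the face property.

### 3.1 Eliminating the smooth data

For $A\in\mathbb R^{m\times n}$ and $d\in\mathbb R^n$, let
$$
W_A(d):=\{w\mid A^\top(y_k-\bar y)/t_k\to w\text{ for some probing sequence in direction }Ad\}.
$$
Similar limits with possibly unbounded multipliers appear at first order in the theory of asymptotic regularity, see [9]. Both $\Gamma_A$ and $W_A$ are positively homogeneous. Moreover,
$$
\eta_j\in D(\partial g)(\bar z,\bar y)(q_j),\quad q_j\to Ad,\quad A^\top\eta_j\to w
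\quad\Longrightarrow\quad w\in W_A(d). \tag{3.1}
$$
To see this, choose $t_j\in(0,1/j)$ and $(q_j',\eta_j')$ within distance $1/j$ of $(q_j,\eta_j)$ such that $t_j\|\eta_j'\|<1/j$ and $\bar y+t_j\eta_j'\in\partial g(\bar z+t_jq_j')$. In particular, $\Gamma_A(d)\subset W_A(d)$.

**Lemma 3.1.**

(a) *In any instance,* (P) *holds if and only if $-Hd\in W_A(d)$ implies $d=0$.*

(b) *Condition* (WIC) *holds in every instance if and only if $W_A=\Gamma_A$ for every matrix $A$ with $m$ rows. It suffices to verify these equalities at unit vectors.*

*Proof.* Let $t_k\downarrow0$, $d_k\to d$, and $y_k\to\bar y$. Taylor expansions give
$$
\nabla_x\mathcal L(\bar x+t_kd_k,y_k)=t_kHd+A^\top(y_k-\bar y)+o(t_k),\qquad
F(\bar x+t_kd_k)=\bar z+t_kAd+o(t_k).
$$
Hence, sequences satisfying (2.3) exist if and only if $-Hd\in W_A(d)$. For $d\ne0$, such sequences violate (P). Conversely, if (P) fails, there are points $(v_k,u_k,x_k,y_k)\in\operatorname{gph}Y$ tending to the reference point with $\|x_k-\bar x\|>k\|(v_k,u_k)\|$. With $t_k:=\|x_k-\bar x\|$, a subsequence satisfies (2.3) for a unit vector $d$. This proves (a).

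By Proposition 2.1(a), (WIC) says that $-Hd\in W_A(d)$ implies $-Hd\in\Gamma_A(d)$ for $d\neq0$. Given a unit vector $d$ and any $w$, the symmetric matrix
$$
H:=I-dd^\top-wd^\top-dw^\top+\langle w,d\rangle dd^\top \tag{3.2}
$$
satisfies $Hd=-w$. In view of (2.2), (WIC) thus holds in every instance if and only if $W_A(d)=\Gamma_A(d)$ for all $A$ and all unit vectors $d$. Homogeneity extends this to all $d\neq0$. For $d=0$, append a zero column to $A$ and note that $W_{(A\ 0)}(d,1)=W_A(d)\times\{0\}$, and likewise for $\Gamma$. ∎

**Lemma 3.2.** *If $g$ is primal-dual faithful, or if $Y$ is calm in every instance, then $\partial g$ is calm at $(\bar z,\bar y)$. Conversely, if $\partial g$ is calm there and $C$ is locally polyhedral at $\bar y$, then the multiplier mapping is calm in every constrained instance.*

*Proof.* In the instance (2.2) with $A=0$ and $H=I$, the multiplier is noncritical and $Y(0,u,\bar x)=\partial g(\bar z+u)$. With Proposition 2.1(b), this gives the first claim.

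The assumptions of the second claim pass to $g\oplus\delta_P$, so we may omit the constraints. We have $\overline Y=C\cap(\bar y+\ker A^\top)$. For small $(v,u)$ and $y\in Y(v,u,\bar x)$ near $\bar y$, Hoffman's lemma and calmness of $\partial g$ yield
$$
\operatorname{dist}(y,\overline Y)\le\kappa\bigl(\operatorname{dist}(y,C)+\|A^\top(y-\bar y)\|\bigr)\le\kappa'(\|u\|+\|v\|).
$$
It remains to apply Proposition 2.1(c). ∎

### 3.2 Reduction to convex functions

The following assumption is in force for the rest of Section 3.

**Assumption 3.3.** The function $g$ is prox-regular, subdifferentially continuous, and twice epi-differentiable at $\bar z$ for $\bar y$.

After a translation and the subtraction of an affine function, we may suppose that $\bar z=\bar y=0$ and $g(0)=0$. The next lemma is a known fact about variational convexity, see [16], and we recall the short argument.

**Lemma 3.4.** *For all large $r$, there is a proper, lsc, convex function $\hat g$ such that $\operatorname{gph}\partial\hat g$ and $\{(z,y+rz)\mid y\in\partial g(z)\}$ agree near the origin. It is twice epi-differentiable at $0$ for $0$ with $\frac12\mathrm d^2\hat g(0,0)=\phi+\frac r2\|\cdot\|^2$.*

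*Proof.* For large $r$ and small $\varepsilon>0$, the function $h:=g+\frac r2\|\cdot\|^2+\delta_{\varepsilon\mathbb B}$ satisfies
$$
h(z')\ge h(z)+\langle y,z'-z\rangle+\|z'-z\|^2
$$
for all $z'$ and all $(z,y)\in\operatorname{gph}\partial h$ near the origin. A minimizer $z(y)$ of $h-\langle y,\cdot\rangle$ obeys $\|z(y)\|\le\|y\|$ and $y\in\partial h(z(y))$. The inequality shows that, near the origin, $z(\cdot)$ is single-valued and Lipschitz continuous and $\operatorname{gph}\partial h$ consists of the pairs $(z(y),y)$. Being a continuous selection of $\partial h^*$, the mapping $z(\cdot)$ locally equals $\partial h^*$. Hence, $\hat g:=h^{**}$ has the first property.

By [17, Theorem 13.40], $\hat g$ is twice epi-differentiable and $\partial(\frac12\mathrm d^2\hat g(0,0))=\partial\phi+rI$. For large $r$, the function $\phi+\frac r2\|\cdot\|^2$ is convex [17, Proposition 13.49]. It vanishes at $0$, as does $\mathrm d^2\hat g(0,0)$, so the formula follows. ∎

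The shear $(z,y)\mapsto(z,y+rz)$ preserves probing sequences and adds $r\|q\|^2$ to both sides of (2.4). It adds $rA^\top Ad$ to $W_A(d)$ and $\Gamma_A(d)$, which is compensated by replacing $H$ with $H-rA^\top A$. In a constrained instance, the same applies with the rows of $A$ which belong to $g$. The set $C$ near $0$, the cone $K$, the face property, and calmness of $\partial g$ are unchanged. By Lemma 3.1, so are primal faithfulness and the validity of (WIC) in all instances.

When proving statements about these properties, we may therefore work in the *normalized setting* where $g$ is convex and $\bar z=\bar y=0$. There, $\phi$ is nonnegative, lsc, convex, and positively homogeneous of degree two. Consequently, $\partial\phi(0)=K^\circ$. As (2.1) gives $C\subset\partial\phi(0)$, we obtain
$$
K\subset N_C(0). \tag{3.3}
$$

Probing sequences can be parametrized by means of the Moreau envelopes
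$$
\psi_t(p):=\min_{q}\Bigl\{\frac{g(tq)}{t^2}+\frac{\|p-q\|^2}{2t}\Bigr\},\qquad t>0.
$$
These functions are convex and continuously differentiable with $\nabla\psi_t(p)=y(t,p)/t$, where $y(t,p)$ is the unique solution $y$ of $y\in\partial g(t(p-y))$.

Let $J(q)\subset\overline{\mathbb R}$ be the set of all limits of $\langle y_k,q\rangle/t_k$ along probing sequences in direction $q$. Then $W_q(1)=J(q)\cap\mathbb R$.

**Lemma 3.5.** *Consider the normalized setting.*

(a) *If $y(0,p)$ is defined as the projection of $p$ onto $C$, then $y(\cdot,\cdot)$ is continuous on $[0,\infty)\times\mathbb R^m$.*

(b) *Probing sequences in direction $q$ exist only for $q\in N_C(0)$. For such $q$, they are exactly the sequences $(t_k,\,p_k-y(t_k,p_k),\,y(t_k,p_k))$ with $t_k\downarrow0$ and $p_k\to q$.*

(c) *For $q\in N_C(0)$, the set $J(q)$ is a closed interval in $\overline{\mathbb R}$ which meets $[0,\infty]$.*

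*Proof.* For $t>0$ and $y=y(t,p)$, monotonicity of $\partial g$ gives
$$
\langle y-y',p-y\rangle\ge0\quad\text{for all }y'\in C. \tag{3.4}
$$
Taking $y'=0$, we find $\|y\|^2\le\langle y,p\rangle$, so $\|y\|\le\|p\|$. Continuity for $t>0$ now follows from uniqueness and the closedness of $\operatorname{gph}\partial g$. As $(t,p')\to(0,p)$, each cluster point of $y(t,p')$ lies in $C$ and satisfies (3.4), so it is the projection of $p$. This proves (a).

A probing sequence satisfies $y_k=y(t_k,q_k+y_k)$, and $y(0,q)=0$ means $q\in N_C(0)$. Thus, (b) follows from (a).

By (b), $J(q)$ is the intersection over $\varepsilon>0$ of the closures in $\overline{\mathbb R}$ of the sets
$$
\{\langle y(t,p),q\rangle/t\mid 0<t<\varepsilon,\ \|p-q\|<\varepsilon\}.
$$
These are nested intervals by (a), and each meets $[0,\infty]$ because $\langle y(t,q),q\rangle\ge0$. ∎

This already shows that some polyhedrality is unavoidable.

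**Proposition 3.6.** *If $C$ is not locally polyhedral at $\bar y$, then there is an instance* (2.2) *with $n=1$ and $H>0$ in which $\bar y$ is noncritical and* (P) *fails. This remains true without twice epi-differentiability.*

*Proof.* We use the normalized setting. Neither the first assertion of Lemma 3.4 nor Lemma 3.5 needs twice epi-differentiability, and undoing the shear only increases $H$. We claim that there are sequences with
$$
y_k\in C,\quad y_k\to0,\quad q_k\in N_C(y_k),\quad q_k\to q,\quad\langle y_k,q\rangle<0. \tag{3.5}
$$

Suppose not, and let $L$ be the span of $C$. Each unit vector $q\in N_C(0)\cap L$ is then the center of an open ball $U_q$ such that $\langle y,q\rangle=0$ for all $y\in C$ near $0$ with $N_C(y)\cap U_q\neq\emptyset$. Finitely many of these balls, with centers $q^1,\dots,q^N$, cover all such unit vectors. A relative boundary point $y$ of $C$ has a unit normal in $L$. If $y$ is close to $0$, this normal lies in one of the balls, since $\operatorname{gph}N_C$ is closed. For small $\varepsilon$, the convex set
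$$
\{y\in L\mid\|y\|<\varepsilon,\ \langle y,q^i\rangle<0\text{ for all }i\}
$$
therefore avoids the relative boundary of $C$. It meets the relative interior of $C$, so it lies in $C$. Hence, $C$ agrees near $0$ with $\{y\in L\mid\langle y,q^i\rangle\le0\text{ for all }i\}$, a contradiction.

Given (3.5), we have $q\in N_C(0)$ and $p_k:=y_k+q_k\to q$. Since $y(0,p_k)=y_k$, the quotient $\langle y(t,p_k),q\rangle/t$ tends to $-\infty$ as $t\downarrow0$. Thus $-\infty\in J(q)$, and Lemma 3.5(c) yields $-1\in W_q(1)$. By Lemma 3.1(a), (P) fails for $A:=q$ and $H:=1$. The multiplier is noncritical, as monotonicity gives $wd\ge0$ for all $w\in\Gamma_q(d)$. ∎

### 3.3 Two chain rules

This subsection is set in the normalized setting. We start from the inclusions
$$
\Gamma_A(d)=A^\top\partial\phi(Ad)\ \subset\ \partial(\phi\circ A)(d)\ \subset\ W_A(d). \tag{3.6}
$$
Only the last one needs a proof, which is a standard penalty argument. Given $w\in\partial(\phi\circ A)(d)$, let $(d_j,q_j)$ minimize
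$$
(d',q')\mapsto\phi(q')-\langle w,d'\rangle+\tfrac12\|d'-d\|^2+\tfrac j2\|Ad'-q'\|^2.
$$
The minimum is at most $\phi(Ad)-\langle w,d\rangle$. As $\phi\ge0$, the sequence $d_j$ is bounded and $Ad_j-q_j\to0$. Lower semicontinuity and the subgradient inequality for $w$ then force $d_j\to d$. The optimality conditions give $\eta_j:=j(Ad_j-q_j)\in\partial\phi(q_j)$ and $A^\top\eta_j=w-(d_j-d)$, so (3.1) applies.

We now determine when the inclusions in (3.6) are equalities, beginning with the last one. With a probing sequence $(t_k,q_k,y_k)$ in direction $q$, we associate the smooth convex functions
$$
\chi_k(p):=\psi_{t_k}(p+q_k+y_k-q).
$$
By (3.3) and Lemma 3.5(b), for each $p\in K$, the vectors $t_k\nabla\chi_k(p)$ form the last component of a probing sequence in direction $p$ with the same $t_k$. If $g$ is Euler regular, we thus have
$$
\nabla\chi_k(q)=y_k/t_k,\qquad\langle\nabla\chi_k(p),p\rangle\to2\phi(p)\quad\text{for all }p\in K. \tag{3.7}
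$$

**Lemma 3.7.** *Let $g$ be Euler regular and $b\in K$. Then there is $\kappa>0$ such that $\langle y,b\rangle\le\kappa\|z\|$ for all $(z,y)\in\operatorname{gph}\partial g$ near the origin.*

*Proof.* Otherwise, there are $(z_k,y_k)\to(0,0)$ in $\operatorname{gph}\partial g$ with $t_k:=\langle y_k,b\rangle>k\|z_k\|$. Then $(t_k,z_k/t_k,y_k)$ is a probing sequence in direction $0$. For every $s>0$, convexity and (3.7) give
$$
1=\langle\nabla\chi_k(0),b\rangle\le\langle\nabla\chi_k(sb),b\rangle\to2s\phi(b).
$$
This is impossible for small $s$. ∎

The next result is the central step. Euler regularity controls only one component of $y_k/t_k$, but convexity turns this into a chain rule for all matrices.

**Proposition 3.8.** *The following statements are equivalent.*

(a) *The function $g$ is Euler regular.*

(b) *We have $W_A=\partial(\phi\circ A)$ for every matrix $A$ with $m$ rows.*

(c) *We have $W_q(1)\subset\{2\phi(q)\}$ for every $q\in\mathbb R^m$.*

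*Proof.* [(b) ⟹ (c)]: For $s>0$, we have $\phi(sq)=s^2\phi(q)$. The subdifferential of this function at $s=1$ is $\{2\phi(q)\}$ if $q\in K$, and it is empty otherwise.

[(c) ⟹ (a)]: Fix $q\in N_C(0)$. The interval $J(q)$ contains at most one real number, so it is a singleton. If $\phi(q)<\infty$, then $2\phi(q)\in J(q)$ by (3.6). If $\phi(q)=\infty$, then $J(q)$ contains no real number and meets $[0,\infty]$. In both cases, $J(q)=\{2\phi(q)\}$.

[(a) ⟹ (b)]: Let $w\in W_A(d)$ be generated by a probing sequence in direction $q:=Ad$, with associated functions $\chi_k$. Euler regularity gives $2\phi(q)=\langle w,d\rangle$, so $q\in K$. Fix $d'$ with $q':=Ad'\in K$. We have to show
$$
\langle w,d'-d\rangle\le\phi(q')-\phi(q). \tag{3.8}
$$
On the open quadrant $Q:=(0,\infty)^2$, consider the convex functions
$$
h_k(\xi):=\chi_k(\xi_1q+\xi_2q')-\chi_k(q+q'),\qquad\tilde\phi(\xi):=\phi(\xi_1q+\xi_2q')<\infty.
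$$
Fix $\xi\in Q$. By Lemma 3.7 with $b=q$ and $b=q'$, both components of $\nabla h_k(\xi)$ are bounded above in $k$. By (3.7), $\langle\nabla h_k(\xi),\xi\rangle\to2\tilde\phi(\xi)$, so they are bounded below as well. Since $h_k(1,1)=0$, the gradient inequality shows that the $h_k$ are pointwise bounded. Along a subsequence, they converge to a finite convex function $h$ on $Q$, see [14, Theorem 10.9].

The derivatives of $s\mapsto h_k(s\xi)$ are monotone and converge to $2s\tilde\phi(\xi)$ for each $s>0$. Integration gives $h(s\xi)-h(\xi)=(s^2-1)\tilde\phi(\xi)$. Thus, $\alpha:=h-\tilde\phi$ is constant along rays. It is also convex, because $\alpha(\xi)=\lim_{s\downarrow0}h(s\xi)$. For $\xi,\zeta\in Q$, choose $\varepsilon>0$ with $\xi-\varepsilon\zeta\in Q$. For $\tau\in(0,1)$, we have
$$
\alpha(\xi)=\alpha\Bigl((1-\tau)\frac{\varepsilon\zeta}{1-\tau}+\tau\frac{\xi-\varepsilon\zeta}{\tau}\Bigr)\le(1-\tau)\alpha(\zeta)+\tau\alpha(\xi-\varepsilon\zeta).
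$$
Letting $\tau\downarrow0$ gives $\alpha(\xi)\le\alpha(\zeta)$, so $\alpha$ is constant.

Finally, put $p_s:=q+s(q'-q)$. For $0<s<1/2$, convexity of $\chi_k$ yields
$$
\langle w,d'-d\rangle=\lim_k\langle\nabla\chi_k(q),q'-q\rangle
\le\lim_k\frac{\chi_k(p_{1-s})-\chi_k(p_s)}{1-2s}=\frac{\phi(p_{1-s})-\phi(p_s)}{1-2s}.
$$
An lsc convex function is continuous along segments in its domain, so $s\downarrow0$ gives (3.8). ∎

The other inclusion in (3.6) involves only $\phi$. We use Mirkil's theorem [11] that a closed convex cone is polyhedral if its projections onto all subspaces are closed.

**Lemma 3.9.** *We have $\Gamma_A=\partial(\phi\circ A)$ for every matrix $A$ with $m$ rows if and only if $\phi$ has the face property. The latter holds if $K$ is polyhedral and $\phi$ is locally Lipschitz continuous relative to $K$.*

*Proof.* If $V$ is the range of $A$, then $\partial(\phi\circ A)(d)=A^\top\partial(\phi+\delta_V)(Ad)$ and $\ker A^\top=V^\perp$. The chain rule for all $A$ therefore means that
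$$
\partial(\phi+\delta_V)(q)=\partial\phi(q)+V^\perp\quad\text{for all subspaces }V\text{ and all }q\in V. \tag{3.9}
$$

Assume (3.9). At $q=0$, it reads $(K\cap V)^\circ=K^\circ+V^\perp$. Thus, $K^\circ+V^\perp$ is always closed, and $K^\circ$ is polyhedral by Mirkil's theorem. Next, let $b\in\operatorname{cl}K$ and $V:=\mathbb Rb$. Then $b$ lies in the polar of $K^\circ+V^\perp$, which is $\operatorname{cl}(K\cap V)=K\cap V$. Hence, $K$ is closed and thus polyhedral. Taking $V$ to be the span of a face gives the face property.

Conversely, assume the face property, and fix $V$ and $q\in K\cap V$. Let $G$ be the smallest face of $K$ containing $K\cap V$, so that $V$ meets the relative interior of $G$. As $\phi+\delta_V=(\phi+\delta_G)+\delta_V$, the sum rule [14, Theorem 23.8] gives
$$
\partial(\phi+\delta_V)(q)=\partial\phi(q)+G^\perp+V^\perp.
$$
Polyhedrality yields $G^\perp\subset N_{K\cap V}(q)=N_K(q)+V^\perp$, and $\partial\phi(q)+N_K(q)=\partial\phi(q)$. This proves (3.9), both sides being empty for $q\notin K$.

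Under the Lipschitz condition, $\phi$ agrees near any $q\in K$ with $\phi_0+\delta_K$ for some finite convex function $\phi_0$. The face property then follows from $N_G(q)=N_K(q)+G^\perp$. ∎

### 3.4 Characterizing faithfulness

We return to a general function satisfying Assumption 3.3.

**Theorem 3.10.** *The following statements are equivalent.*

(a) *The function $g$ is primally faithful at $(\bar z,\bar y)$.*

(b) *Condition* (WIC) *holds in every instance.*

(c) *The function $g$ is Euler regular at $(\bar z,\bar y)$, and $\phi$ has the face property.*

*Proof.* We work in the normalized setting.

[(b) ⟺ (c)]: By Lemma 3.1(b), statement (b) means that both inclusions in (3.6) are always equalities. It remains to apply Proposition 3.8 and Lemma 3.9.

[(c) ⟹ (a)]: If $g_1$ and $g_2$ satisfy Assumption 3.3 and (c), then so does $g_1\oplus g_2$. Indeed, its second subderivative is the separable sum of those of $g_1$ and $g_2$, its probing sequences are pairs of probing sequences, and faces of a product are products of faces. The function $\delta_P$ satisfies (b) by Proposition 2.1(d), and hence (c). Thus, $g\oplus\delta_P$ satisfies (c), and (WIC) holds in every constrained instance. Proposition 2.1(b) gives (a).

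[(a) ⟹ (b)]: Fix $A$, a unit vector $d_0$, and $w_0\in W_A(d_0)$. We must show that $w_0\in\Gamma_A(d_0)$. Define $H$ by (3.2) with $(d,w):=(d_0,w_0)$, so that
$$
Hd_0=-w_0,\qquad\langle Ha,a\rangle=\|a\|^2\quad\text{for all }a\perp d_0.
$$
To the instance (2.2), add the constraint $\langle d_0,x\rangle\ge0$ with multiplier zero. This constraint is inactive along sequences (2.3) in direction $d_0$, so (P) fails. By (a), the multiplier is critical. Hence, there are $d\ne0$, $w\in\Gamma_A(d)$, and $\lambda\in\mathbb R$ with
$$
Hd+w+\lambda d_0=0,\qquad s:=\langle d_0,d\rangle\ge0,\qquad\lambda s=0.
$$
Set $a:=d-sd_0$, which is orthogonal to $d_0$. It suffices to show that $a=0$, since then $s>0$, $\lambda=0$, and $w_0=w/s\in\Gamma_A(d_0)$.

For $n=1$, we trivially have $a=0$. Thus, $W_q(1)=\Gamma_q(1)\subset\{2\phi(q)\}$ for all $q$. For general $n$, Proposition 3.8 now gives $w_0\in\partial(\phi\circ A)(d_0)$. It follows that $sw_0\in\partial(\phi\circ A)(sd_0)$, also if $s=0$. Monotonicity of $\partial(\phi\circ A)$ yields
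$$
0\le\langle w-sw_0,a\rangle=\langle-Ha-\lambda d_0,a\rangle=-\|a\|^2,
$$
so $a=0$. ∎

The cone $N_C(\bar y)$ in the next theorem is the critical cone of $g$ at $\bar z$ for $\bar y$.

**Theorem 3.11.** *The following statements are equivalent.*

(a) *The function $g$ is primal-dual faithful at $(\bar z,\bar y)$.*

(b) *In every instance,* (WIC) *holds and $Y$ is calm.*

(c) *The function $g$ is primally faithful and $\partial g$ is calm at $(\bar z,\bar y)$.*

(d) *The function $g$ is Euler regular at $(\bar z,\bar y)$, $\phi$ has the face property, and $\phi$ is finite on $N_C(\bar y)$.*

*Proof.* By Theorem 3.10, each statement implies primal faithfulness. We may therefore assume that $g$ is Euler regular, that $\phi$ has the face property, and, by Proposition 3.6, that $C$ is locally polyhedral at $\bar y$. The equivalence of (a), (b), and (c) now follows from Lemma 3.2 and Proposition 2.1(b). For the rest, we use the normalized setting.

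[(c) ⟹ (d)]: Calmness gives $K^\circ=D(\partial g)(0,0)(0)\subset T_C(0)$. As $K$ is closed, polarization yields $N_C(0)\subset K$.

[(d) ⟹ (c)]: By (3.3), $K=N_C(0)$, so $C$ agrees near $0$ with $T_C(0)=K^\circ$. Let $b_1,\dots,b_N$ generate $K$. For $(z,y)\in\operatorname{gph}\partial g$ near the origin, Hoffman's lemma and Lemma 3.7 give
$$
\operatorname{dist}(y,C)=\operatorname{dist}(y,K^\circ)\le\kappa\max\{0,\langle y,b_1\rangle,\dots,\langle y,b_N\rangle\}\le\kappa'\|z\|.
$$
Thus, $\partial g$ is calm. ∎

### 3.5 Discussion

The proof of Theorem 3.10 shows that a lack of Euler regularity is always detected by a problem in one variable. The additional constraints in Definition 2.2 were needed only once, in the form of a single linear inequality which keeps a critical direction $-d_0$ from hiding a defect in direction $d_0$.

Proposition 3.6 might suggest that Euler regularity amounts to polyhedrality of $C$, at least for calm $\partial g$. The following example shows that it does not. We write $s_+:=\max\{s,0\}$.

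**Example 3.12.** At $(\bar z,\bar y):=(0,0)$, consider the finite, convex, semialgebraic functions on $\mathbb R^2$ given by
$$
g_0(z):=(z_1)_++z_2^2,\qquad g(z):=g_0(z)+\bigl(z_1+|z_2|^{3/2}\bigr)_+^{4/3}.
$$
The added term is nonnegative and continuously differentiable, and its gradient vanishes at $0$. The term itself vanishes at $tq$ if $q_1<0$ and $t$ is small. Hence, both functions have $C=[0,1]\times\{0\}$ and $\phi(q)=q_2^2+\delta_{\mathbb R_-}(q_1)$. In particular, $\phi$ has the face property and is finite on $N_C(0)$. If $y\in\partial g(z)$ and $y_1<1$, then $z_1\le0$, $y_1\ge0$, and $|y_2|\le4|z_2|$, so $\partial g$ is calm.

The function $g_0$ is primal-dual faithful by Proposition 2.1. For $g$, take $f_0(x):=-2x^2$ and $F(x):=(0,x)$. Then $H=-4$ and $\Gamma_A(d)=\{2d\}$, so $\bar y$ is noncritical for $\bar x=0$. However, $f_0+g\circ F$ vanishes identically, and
$$
\bigl(\tfrac43\sqrt x,\,4x\bigr)\in Y(0,0,x)\quad\text{for all }x>0.
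$$
Thus, (P) fails even without perturbations. Along these points, the quotient in (2.4) for $q=(0,1)$ equals $4$, whereas $2\phi(q)=2$.

The face property cannot be reduced to polyhedrality of $K$ either.

**Example 3.13.** Let $g(z):=(z_1+z_2-\sqrt{z_1z_2})^2$ on $\mathbb R^2_+$ and $g(z):=\infty$ elsewhere. This function is convex. At $(\bar z,\bar y):=(0,0)$, we have $\phi=g$ and $K=N_C(0)=\mathbb R^2_+$. There are no subgradients at nonzero boundary points of $K$. Still, $\partial g/\partial z_1$ tends to $2$ as $z\to(1,0)$ within the open quadrant. By symmetry and smoothness in the interior, $g$ is Euler regular.

For $f_0(x):=-x^2$ and $F(x):=(x,0)$, the set $\Gamma_A(d)$ is empty if $d\ne0$, so $\bar y$ is noncritical for $\bar x=0$. Since $2\in\partial(\phi\circ A)(1)\subset W_A(1)$, the bound (P) fails.

Finally, $g(z):=|z|^{3/2}$ on $\mathbb R$ is Euler regular at $(0,0)$ with $\phi=\delta_{\{0\}}$ and $N_C(0)=\mathbb R$. It is primally but not primal-dual faithful. Hence, none of the three conditions in Theorem 3.11(d) follows from the other two.

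## 4 Consequences for particular outer functions

We first present two classes of faithful functions whose subdifferential mappings need not be polyhedral. We then turn to two classes in which polyhedrality is forced. Assumption 3.3 is no longer imposed.

### 4.1 Fully amenable functions

Recall from [17, Definition 10.23] that $g$ is fully amenable at $\bar z$ if $g=h\circ\Xi$ near $\bar z$, where $\Xi$ is twice continuously differentiable, $h$ is convex piecewise linear-quadratic, and
$$
N_{\operatorname{dom}h}(\bar s)\cap\ker B^\top=\{0\}\quad\text{for }\bar s:=\Xi(\bar z),\ B:=\Xi'(\bar z). \tag{4.1}
$$
Examples are maxima of finitely many $C^2$-functions and indicator functions of $C^2$-constraint systems satisfying the Mangasarian–Fromovitz condition. Condition (4.1) does not restrict $F$.

Absorbing $\Xi$ into $F$ does not reduce this case to Proposition 2.1(d), since it can create critical multipliers. For example, write $g(z)=z^2$ as $\max\{0,z^2\}$ and take $f_0:=0$ and $F(x):=x$. Then $\bar y=0$ is noncritical for $\bar x=0$, while the multiplier $(1,0)$ of the reformulated problem is critical.

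**Theorem 4.1.** *If $g$ is fully amenable at $\bar z$, then it is primal-dual faithful at $(\bar z,\bar y)$ for every $\bar y\in\partial g(\bar z)$.*

*Proof.* Near $\bar z$, we have $\partial g(z)=\Xi'(z)^\top\partial h(\Xi(z))$. By [17, Theorem 13.14 and Proposition 13.32], Assumption 3.3 holds, the set $\Lambda:=\{\mu\in\partial h(\bar s)\mid B^\top\mu=\bar y\}$ is compact, and, for each $\mu\in\Lambda$,
$$
2\phi(q)=\mathrm d^2h(\bar s,\mu)(Bq)+\max_{\mu'\in\Lambda}\langle\mu',\Xi''(\bar z)(q,q)\rangle. \tag{4.2}
$$
The function $\mathrm d^2h(\bar s,\mu)$ is convex piecewise linear-quadratic with domain $N_{\partial h(\bar s)}(\mu)$, see [17, Proposition 13.9]. Hence, $K=B^{-1}N_{\partial h(\bar s)}(\mu)=N_C(\bar y)$ is polyhedral, and $\phi$ is locally Lipschitz continuous on it. By Lemma 3.9 and Theorem 3.11, only Euler regularity remains to be shown.

Take a probing sequence in direction $q$, and set $z_k:=\bar z+t_kq_k$ and $s_k:=\Xi(z_k)$. Write $y_k=\Xi'(z_k)^\top\mu_k$ with $\mu_k\in\partial h(s_k)$. By (4.1), the sequence $\mu_k$ is bounded, so it suffices to verify (2.4) when $\mu_k\to\mu\in\Lambda$. Then $(t_k,(s_k-\bar s)/t_k,\mu_k)$ is a probing sequence for $h$ at $(\bar s,\mu)$ in direction $Bq$. By Proposition 2.1(d) and Theorem 3.10, $h$ is Euler regular. Consequently,
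$$
\frac{\langle y_k-\bar y,q\rangle}{t_k}
=\frac{\langle\mu_k-\mu,Bq\rangle}{t_k}+\frac{\langle\mu_k,(\Xi'(z_k)-B)q\rangle}{t_k}
\to\mathrm d^2h(\bar s,\mu)(Bq)+\langle\mu,\Xi''(\bar z)(q,q)\rangle.
$$

It remains to see that $\mu$ attains the maximum in (4.2). Since $\operatorname{gph}\partial h$ is polyhedral, $(s_k-\bar s,\mu_k-\mu)$ lies in $\operatorname{gph}D(\partial h)(\bar s,\mu)$ for large $k$. By (2.1), this gives $s_k-\bar s\in N_{\partial h(\bar s)}(\mu)$. For $\mu'\in\Lambda$, we have $B^\top(\mu'-\mu)=0$ and thus
$$
0\ge\frac{2\langle\mu'-\mu,s_k-\bar s\rangle}{t_k^2}\to\langle\mu'-\mu,\Xi''(\bar z)(q,q)\rangle,
$$
as required. ∎

### 4.2 Separable convex functions

For separable convex functions, the primal bound needs neither calmness of $\partial g$ nor twice epi-differentiability. The proof uses sign patterns, in the spirit of monotropic programming [15].

**Theorem 4.2.** *Let $g(z)=\sum_{i=1}^mg_i(z_i)$ with proper, lsc, convex functions $g_i\colon\mathbb R\to\overline{\mathbb R}$. Then $g$ is primally faithful at every $(\bar z,\bar y)\in\operatorname{gph}\partial g$. It is primal-dual faithful there if and only if each $\partial g_i$ is calm at $(\bar z_i,\bar y_i)$.*

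*Proof.* Let $\bar z=\bar y=0$. As $g\oplus\delta_P$ is separable as well, the first claim follows from Lemma 3.1(b) and Proposition 2.1(b) once we show $W_A=\Gamma_A$.

Let $w\in W_A(d)$ be generated by a probing sequence in direction $q:=Ad$. Along a subsequence, each component of $y_k/t_k$ converges in $\overline{\mathbb R}$. Let $I$ be the set of indices with an infinite limit, and let $\sigma_i$ be the sign of that limit. Split $y_k/t_k=\xi_k+\zeta_k$, where $\xi_k$ is supported on $I$ and $\zeta_k\to\zeta$ is supported off $I$. For large $k$, the vector $\xi_k$ lies in the polyhedral cone
$$
S:=\{\xi\mid\sigma_i\xi_i\ge0\text{ for }i\in I,\ \xi_i=0\text{ for }i\notin I\}.
$$
Since $A^\top S$ is closed, $w=A^\top(\xi+\zeta)$ for some $\xi\in S$.

Monotonicity gives $\sigma_iq_i\ge0$ for $i\in I$. As $\langle\xi_k,q\rangle=\langle A^\top\xi_k,d\rangle$ is bounded, it follows that $q_i=0$ for $i\in I$. For such $i$ and large $k$, the number $t_k\xi_i$ lies between $0$ and $y_{k,i}$. By maximal monotonicity, $t_k\xi_i\in\partial g_i(t_kq'_{k,i})$ for some $q'_{k,i}$ between $0$ and $q_{k,i}$. With $q'_{k,i}:=q_{k,i}$ for $i\notin I$, we obtain $q_k'\to q$ and $t_k(\xi+\zeta_k)\in\partial g(t_kq'_k)$. Hence, $\xi+\zeta\in D(\partial g)(0,0)(q)$, and $w\in\Gamma_A(d)$.

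The second claim follows from Lemma 3.2, because $C$ is a product of intervals. ∎

Blocks of variables can be handled by Theorem 3.10. Consider $g(z):=\sum_j\|z^j\|^p$ with disjoint blocks $z^j$ and $p>1$. Each summand is twice continuously differentiable unless $p<2$ and $z^j=0$. In that case, its second subderivative is $\delta_{\{0\}}$, and for $q\ne0$ the quotient in (2.4) is $p\,t_k^{p-2}\|q_k\|^{p-2}\langle q_k,q\rangle\to\infty$. Since condition (c) of Theorem 3.10 passes to separable sums, $g$ is primally faithful everywhere. For $p=1$, Proposition 3.6 shows that this fails as soon as a block of size at least two has $\bar z^j=0$ and $\|\bar y^j\|=1$.

### 4.3 $C^2$-decomposable functions

As in [1, Section 4.3], let $g=g(\bar z)+\theta\circ\Xi$ near $\bar z$, where $\theta$ is proper, lsc, and sublinear and $\Xi$ is twice continuously differentiable with $\Xi(\bar z)=0$. The decomposition is *nondegenerate* if $\Xi'(\bar z)^\top$ is injective on the affine hull of $\partial\theta(0)$.

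**Corollary 4.3.** *For a function $g$ with a nondegenerate decomposition at $\bar z$, the following statements are equivalent.*

(a) *The function $g$ is primally faithful at $(\bar z,\bar y)$.*

(b) *The function $g$ is primal-dual faithful at $(\bar z,\bar y)$.*

(c) *The set $\partial g(\bar z)$ is locally polyhedral at $\bar y$.*

*Proof.* Nondegeneracy implies (4.1) with $h:=\theta$, as well as $\partial g(z)=\Xi'(z)^\top\partial\theta(\Xi(z))$ near $\bar z$, see [1, Section 4.3.1]. By [17, Proposition 13.32], $g$ is prox-regular and subdifferentially continuous. Thus, Proposition 3.6 shows that (a) implies (c). Clearly, (b) implies (a).

Assume (c), and write $\bar y=\Xi'(\bar z)^\top\bar\mu$ with $\bar\mu\in\partial\theta(0)$. By nondegeneracy, the intersection $S$ of $\partial\theta(0)$ with a small cube centered at $\bar\mu$ is a polytope. Let $\tilde\theta$ be its support function. As $(\partial\theta)^{-1}=N_{\partial\theta(0)}$ and $(\partial\tilde\theta)^{-1}=N_S$, these two mappings agree near $\bar\mu$. Nondegeneracy also shows that $\mu\in\partial\theta(0)$ is close to $\bar\mu$ whenever $(z,\Xi'(z)^\top\mu)$ is close to $(\bar z,\bar y)$. Hence, the graphs of $\partial g$ and $\partial(\tilde\theta\circ\Xi)$ agree near $(\bar z,\bar y)$. The function $\tilde\theta\circ\Xi$ is fully amenable, so Theorem 4.1 gives (b). ∎

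For the indicator function of the positive semidefinite cone, $\partial g(\bar z)$ is isomorphic to the semidefinite cone of order $k:=\dim\ker\bar z$. Faithfulness therefore holds exactly if $k\le1$ or $\operatorname{rank}\bar y=k$. At every other pair, Proposition 3.6 produces a strongly convex problem in one variable without a primal error bound. An individual semidefinite program with non-Lipschitzian solutions is given in [2, Example 4.54].

### 4.4 Nonconvex conic constraints

Let $g:=\delta_\Omega$ for a closed set $\Omega\subset\mathbb R^m$, and take $\bar y:=0$. Then
$$
\mathcal N(q):=D(N_\Omega)(\bar z,0)(q)
$$
is the directional limiting normal cone to $\Omega$ at $\bar z$ in direction $q$. Following [4], $\Omega$ is *semismooth\** at $\bar z$ if $\langle\eta,q\rangle=0$ whenever $\eta\in\mathcal N(q)$. Finite unions of closed convex sets have this property, see [4]. So does every closed cone at the origin, because its normals at a point $z$ are orthogonal to $z$.

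**Theorem 4.4.** *Let $\Omega$ be semismooth\* at $\bar z$, and suppose that $T_\Omega(\bar z)$ is not polyhedral. Then there are $q\in\mathbb R^m$ and $\sigma\in\{-1,1\}$ such that, for the problem*
$$
\min_{x\in\mathbb R}\quad\tfrac\sigma2x^2\quad\text{s.t.}\quad\bar z+xq\in\Omega, \tag{4.3}
$$
*the multiplier $\bar y=0$ is noncritical for $\bar x=0$ while* (P) *fails.*

*Proof.* The multiplier is noncritical for all $q$ and $\sigma$. Indeed, if $\sigma d+\langle\eta,q\rangle=0$ with $\eta\in\mathcal N(dq)$, then multiplication by $d$ gives $\sigma d^2=0$. We assume that (P) holds for all problems (4.3) and show that $T:=T_\Omega(\bar z)$ is polyhedral.

First, each $q\in T$ has a neighborhood $U$ such that
$$
\langle\eta,q\rangle=0\quad\text{for all }q'\in U\text{ and }\eta\in\mathcal N(q'). \tag{4.4}
$$
Otherwise, there are $q_j\to q$ and $\eta_j\in\mathcal N(q_j)$ with $\langle\eta_j,q\rangle\ne0$. The sets $\mathcal N(q_j)$ are cones. After rescaling and passing to a subsequence, we thus have $\langle\eta_j,q\rangle=-\sigma$ for a fixed $\sigma\in\{-1,1\}$. Then (3.1) gives $-\sigma\in W_q(1)$, which contradicts Lemma 3.1(a).

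Next, if $\pi$ is a nearest point of $T$ to some $z$, then $z-\pi\in\mathcal N(\pi)$. To prove this, we may replace $z$ by $(z+\pi)/2$ and assume that $\pi$ is the only nearest point. Choose $t_k\downarrow0$ such that the distance from $\pi$ to $\Omega_k:=(\Omega-\bar z)/t_k$ tends to zero, and let $\pi_k$ be a nearest point of $\Omega_k$ to $z$. The sequence $\pi_k$ is bounded, and its cluster points lie in $T$ at distance at most $\|z-\pi\|$ from $z$. Hence, $\pi_k\to\pi$. The claim follows from $z-\pi_k\in N_\Omega(\bar z+t_k\pi_k)$.

Now fix $q\in T$ and $z$ near $q$, and set
$$
z_s:=q+s(z-q),\qquad\rho(s):=\operatorname{dist}(z_s,T)^2,\qquad s\in(0,1].
$$
Let $\pi$ be a nearest point of $T$ to $z_s$. Then $\|\pi-q\|\le2\|z-q\|$, so $\pi\in U$. The vector $\eta:=z_s-\pi\in\mathcal N(\pi)$ is orthogonal to $\pi$ by semismoothness\*, and to $q$ by (4.4). We have $\rho(s')\le\|z_{s'}-\pi\|^2$ with equality at $s'=s$. Wherever the Lipschitz function $\rho$ is differentiable, this yields
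$$
s\rho'(s)=2\langle\eta,z_s-q\rangle=2\langle\eta,z_s-\pi\rangle=2\rho(s).
$$
Thus, $\rho(s)=s^2\rho(1)$. We have shown that $T$ is *locally conical*: for each $q\in T$, all $z$ near $q$, and all $s\in(0,1]$, we have $z\in T$ if and only if $q+s(z-q)\in T$.

It is a basic fact of piecewise linear topology that a compact, locally conical set $S$ is a finite union of polytopes, see [18, Chapter 2]. We recall the proof, which is an induction on the dimension of the ambient space. Local conicity is preserved under intersection with convex polyhedra. For a small cube $Q$ centered at $q\in S$, the set $S\cap Q$ consists of $q$ and the segments joining $q$ to the sets $S\cap E$, where $E$ runs through the facets of $Q$. Each $S\cap E$ is a finite union of polytopes by induction, so the same holds for $S\cap Q$. Finitely many such cubes cover $S$.

Consequently, $T\cap[-1,1]^m$ is a finite union of polytopes. Since $T$ is the cone generated by this set, it is polyhedral. ∎

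A closed cone is its own tangent cone at the origin. Combining Theorem 4.4 with Proposition 2.1, we obtain the announced converse to the polyhedral result of [1].

**Corollary 4.5.** *For an arbitrary nonempty closed cone $\Omega\subset\mathbb R^m$, the following statements are equivalent.*

(a) *The function $\delta_\Omega$ is primally faithful at $(0,0)$.*

(b) *Condition* (WIC) *holds in every instance for $\delta_\Omega$ at $(0,0)$.*

(c) *The function $\delta_\Omega$ is primal-dual faithful at every point of $\operatorname{gph}N_\Omega$.*

(d) *The cone $\Omega$ is a finite union of convex polyhedra.*

For example, the unconditional equivalence holds for cardinality and complementarity constraints on vectors. It fails for nontrivial rank constraints and for semidefinite complementarity constraints on matrices of order at least two.

## 5 Conclusions

Under Assumption 3.3, we have determined the outer functions for which noncriticality characterizes the primal or the primal-dual error bound for all smooth data. The role of a polyhedral subdifferential graph is taken over by Euler regularity and the face property, together with finiteness of the second subderivative on the critical cone in the primal-dual case. These conditions allow for curvature, as fully amenable functions show, but they force $\partial g(\bar z)$ to be locally polyhedral. For indicator functions of closed cones, polyhedrality itself is necessary.

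Two cases are not settled here. Without twice epi-differentiability, we have the necessary condition of Proposition 3.6 and the sufficient one of Theorem 4.2, but no characterization. The same is true for sets which are neither prox-regular nor cones, where Theorem 4.4 restricts only the tangent cone.
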